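# A Short Proof of the Cost Bound for Two-Fidelity Best-Action Identification in Stochastic Minimax Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit fixed-confidence best-action identification in minimax trees whose nodes can be evaluated by a cheap biased oracle or by a costly unbiased one. Chen and Chen proved that their algorithm 2FFS stops, finds the best root action, and costs at most $O(D^2)$ times a recursive reference complexity on a tree of depth $D$. We give a short, self-contained proof for the same algorithm under the same hypotheses. The main step is to charge a recursive call that is blocked for lack of budget the whole amount it was offered. Every node then satisfies a rent-or-buy inequality, and one induction bounds the cost. The proof also improves the constant, and gives an overhead linear in $D$ when the depth budgets are linear.

## 1 Introduction

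A search procedure that is unsure of a position can sample that position accurately, or it can look one move deeper with a cheap heuristic. Which is cheaper depends on value gaps that it does not know, and the same choice recurs at every node it uncovers.

The 2FFS algorithm of Chen and Chen [1] hedges between the two options. It works below a node until the expense reaches a multiple of the price of sampling there, and then it samples. Their main theorem [1, Theorem 3.6] says that this loses only a factor $O(D^2)$ against a reference cost computed with the gaps known.

The difficulty in the analysis is that a recursive call can be *blocked*: its next step costs more than its ancestors allow. A blocked call spends nothing, yet it can make an ancestor start sampling. The proof in [1] computes, by a separate recursion, the least allowance under which each potential call would proceed, and carries this quantity through a case analysis. The whole argument takes eighteen lemmas and propositions.

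**Contributions.** We prove the theorem with three lemmas about the algorithm and a short numerical one. Three observations make this possible.

1. *A blocked call can be charged its allowance.* When a node gives up on a child, that allowance is exactly the node's unspent budget. The induction hypothesis for the child therefore bounds the budget, and we never need to know what would have unblocked the call.
2. *Slow samples are shared between scales.* Their total cost at a node is at most the price of the current scale. No sum over scales is needed for them.
3. *Every call runs at the first uncertified scale of an endpoint.* One error estimate then serves the root and both kinds of descent.

**Related works.** The model, algorithm and theorem are from [1], and we know of no other proof. We keep the broad order of that proof: certificates, then gaps, then subtree costs. Propagated intervals, optimistic descent and gaps along a path were used for single-oracle trees by Kaufmann and Koolen [2] and Huang et al. [3]. Our accounting follows the pattern of the ski-rental argument [4–6]. Appendix A gives a detailed comparison. No result from these papers is used in the proof.

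## 2 Problem Setup and Preliminaries

This section recalls the setting of [1].

### 2.1 The tree and its two oracles

**Minimax tree.** Let $\mathcal T$ be a finite tree with all leaves at depth $D$. Its levels alternate between Max and Min, starting with a Max root $r$. Write $\mathrm{Ch}(v)$ for the children of $v$ and $h(v)$ for its remaining depth. The value $V^*(v)$ is the mean payoff at a leaf, and the maximum or minimum of the children's values elsewhere. The root has at least two children and a unique best child $a^*$, so
$$\Delta_*:=V^*(a^*)-\max_{a\in\mathrm{Ch}(r)\setminus\{a^*\}}V^*(a)>0.$$

**Oracles.** A *fast* query at $v$ costs $1$ and returns $V_F(v)$ with $|V_F(v)-V^*(v)|\le B(h(v))$. The envelope $B$ is known and nondecreasing, with $B(0)=0$. *Expanding* $v$ exposes its children and makes one fast query at each, at total cost $|\mathrm{Ch}(v)|$. A *slow* query at an exposed non-root node $v$ costs $c\ge1$ and returns an independent sub-Gaussian sample of mean $V^*(v)$. The total cost after $t$ rounds is $C_t$.

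### 2.2 Intervals, gaps, and reference complexity

**Intervals.** An allocation $\boldsymbol\delta=(\delta_v)_{v\ne r}$ is *feasible* if $\delta_v\in(0,1)$ and $\sum_v\delta_v\le\delta$. Let $\widehat V_{v,n}$ be the mean of the first $n$ slow samples at $v$. The radii $\beta_v(n,\delta_v)$ are nonincreasing in $n$, tend to zero, and satisfy
$$\mathbb P\bigl(|\widehat V_{v,n}-V^*(v)|\le\beta_v(n,\delta_v)\text{ for all }n\ge1\bigr)\ge1-\delta_v .$$
Let $\mathcal E_\delta$ be the intersection of these events over $v\ne r$. Then $\mathbb P(\mathcal E_\delta)\ge1-\delta$.

The current interval $[L_v,U_v]$ of an exposed node $v\ne r$ is the intersection of

- the fast interval $V_F(v)\pm B(h(v))$;
- the slow intervals $\widehat V_{v,n}\pm\beta_v(n,\delta_v)$, for all sample counts $n$ reached so far;
- if $v$ is expanded, the backup $[\max_uL_u,\max_uU_u]$ over its children, with $\min$ in place of $\max$ at a Min node.

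**Effective gaps.** Set $\Delta_r=\Delta_*$, and $\Delta_u=\max\{\Delta_v,|V^*(u)-V^*(v)|\}$ for $u\in\mathrm{Ch}(v)$.

**Reference complexity.** For $\rho>0$, let $m_v(\rho)$ be the least $n\ge1$ with $\beta_v(n,\delta_v)\le\rho/4$. Put $\Gamma_v(\rho)=0$ if $B(h(v))\le\rho/4$, and $\Gamma_v(\rho)=c\,m_v(\rho)$ otherwise. This function is finite and nonincreasing in $\rho$. Define $J_v^*=\Gamma_v(\Delta_v)=0$ at leaves, and at internal non-root nodes define
$$J_v^*=\min\Bigl\{\Gamma_v(\Delta_v),\ |\mathrm{Ch}(v)|+\sum_{u\in\mathrm{Ch}(v)}J_u^*\Bigr\}.\tag{1}$$
Finally, $H(\boldsymbol\delta)=|\mathrm{Ch}(r)|+\sum_{a\in\mathrm{Ch}(r)}J_a^*$, and $H^*$ is its infimum over feasible allocations.

**Scales.** Let $\rho_0=2B(D-1)$. This is the initial width at the root's children, and it bounds every width $U_v-L_v$. Put $\rho_k=2^{-k}\rho_0$ and $\rho_\infty=0$. If $\rho_0=0$, expanding the root reveals $a^*$ at cost $|\mathrm{Ch}(r)|$, the algorithm stops, and there is nothing to prove. We assume $\rho_0>0$.

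## 3 2FFS Tree Search

We state 2FFS compactly, and check in Appendix B.1 that this agrees with the pseudocode of [1]. Ties may be broken arbitrarily. Rules are given for Max nodes. Those for Min nodes are obtained by negating all values, which exchanges Max with Min and the side $L$ with the side $U$.

**Certificates.** For an exposed node $v\ne r$, a side $s\in\{L,U\}$ and a scale $k\ge0$, the following notions are defined from the bottom of the tree upward.

- The triple $(v,s,k)$ is *certified* if $U_v-L_v\le\rho_k/2$, or if $v$ is expanded and no child is live for $(v,s,k)$.
- It is *complete* if it is certified now or was recorded as certified earlier. The algorithm records each certificate it observes.
- A child $u$ of a Max node $v$ is *live* for $(v,s,k)$ if $(u,s,k)$ is not complete and
$$U_u=\max_{w\in\mathrm{Ch}(v)}U_w\quad(\text{if }s=U),\qquad U_u>\lambda_v+\rho_k/2\quad(\text{if }s=L),$$
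where $\lambda_v=\max_{w\in\mathrm{Ch}(v)}L_w$.

Let $K_s(v)$ be the least $k\ge0$ for which $(v,s,k)$ is not complete, or $\infty$ if there is none.

**Child rule.** Given $(v,s,k)$ at an expanded Max node, select a live child $u$ with the largest $U_u$. Select the side $s'=U$ if $K_U(u)\le k$, and $s'=L$ otherwise.

**Budgets.** The parameters are positive numbers $\alpha_0,\dots,\alpha_D$. A counter $M_{v,k}$, initially zero, records the spending below $v$ at scale $k$. Each call also receives a *cap* $\kappa$ from its caller. Intervals are updated after every sample or expansion, and a *round* is one pass through the loop.

**Algorithm 1** (2FFS with accuracy $\varepsilon=0$).

```
 1  expand r
 2  while no root child â has L_â ≥ U_a for all other root children a:
 3      a ← root child with largest L;  b ← other root child with largest U
 4      (v,s) ← whichever of (a,L), (b,L), (b,U) has the least K_s(v)
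 5      Resolve(v, s, K_s(v), ∞)
 6  return such a child â

    Resolve(v, s, k, κ):
 7      R ← α_{h(v)} Γ_v(ρ_k) − M_{v,k}
 8      if v is unexpanded:
 9          if |Ch(v)| > R: return Local(v, κ)
10          if |Ch(v)| > κ: return blocked
11          expand v;  q ← |Ch(v)|
12      else:
13          if R ≤ 0: return Local(v, κ)
14          (u,s') ← child rule;  q ← Resolve(u, s', K_{s'}(u), min{κ,R})
15          if q = blocked and κ < R: return blocked
16          if q = blocked: return Local(v, κ)
17      M_{v,k} ← M_{v,k} + q;  return q

    Local(v, κ):
18      if κ < c: return blocked
19      take one slow sample at v;  return c
```

### 3.1 Theoretical results

The comparison with $H(\boldsymbol\delta)$ uses the regularity condition of [1].

**Assumption 3.1** (Local regularity). There are constants $\Lambda_{\rm pre},\Lambda_{\rm gap}\ge1$ such that, for all $v\ne r$ and $K\ge0$,
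$$\sum_{j=0}^K\Gamma_v(\rho_j)\le\Lambda_{\rm pre}\Gamma_v(\rho_K),\qquad\Gamma_v(\Delta_v/2)\le\Lambda_{\rm gap}\Gamma_v(\Delta_v).$$

Write $\Lambda_{\rm loc}=\Lambda_{\rm pre}\Lambda_{\rm gap}$. The overhead $P_h$ of [1] and the overhead $p_h$ from our proof are given by $P_0=\Lambda_{\rm loc}$, $p_0=1$ and
$$P_h=\max\Bigl\{(1+\alpha_h)\Lambda_{\rm loc},\Bigl(1+\frac{\Lambda_{\rm pre}}{\alpha_h}\Bigr)P_{h-1}\Bigr\},\qquad p_h=\max\Bigl\{1+\alpha_h,\Bigl(1+\frac1{\alpha_h}\Bigr)p_{h-1}\Bigr\}.$$

**Lemma 3.2.** *We have $\Lambda_{\rm loc}p_{D-1}\le P_D$. If $\alpha_h\ge1+\alpha_{h-1}$ for all $h\ge1$, then $p_h\le1+\alpha_h$ for all $h$.*

*Proof.* Since $\Lambda_{\rm pre}\ge1$, induction gives $\Lambda_{\rm loc}p_h\le P_h$, and $P_h$ increases with $h$. For the second claim, $p_{h-1}\le1+\alpha_{h-1}\le\alpha_h$ implies $(1+1/\alpha_h)p_{h-1}\le1+\alpha_h$. ∎

We first bound the cost by a quantity that involves no regularity constants. For $v\ne r$, define the finite sum
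$$G_v=\sum_{k\ge0:\ \Delta_v\le2\rho_k}\Gamma_v(\rho_k).$$
Put $W_v=0$ at leaves, and at internal non-root nodes put
$$T_v=\min\Bigl\{\alpha_{h(v)}G_v,\ |\mathrm{Ch}(v)|+\sum_{u\in\mathrm{Ch}(v)}W_u\Bigr\},\qquad W_v=\Bigl(1+\frac1{\alpha_{h(v)}}\Bigr)T_v.\tag{2}$$

**Theorem 3.3** (General-depth upper bound). *Run Algorithm 1 with a feasible allocation $\boldsymbol\delta$.*

*(i) On $\mathcal E_\delta$, it stops at a finite time $\tau$, returns $a^*$, and $C_\tau\le|\mathrm{Ch}(r)|+\sum_{a\in\mathrm{Ch}(r)}W_a$.*

*(ii) Under Assumption 3.1, on $\mathcal E_\delta$,*
$$C_\tau\le\Lambda_{\rm loc}\,p_{D-1}\,H(\boldsymbol\delta)\le P_D\,H(\boldsymbol\delta).$$
*Here $p_{D-1}\le D^2+1$ for $\alpha_h=(h+1)^2$, and $p_{D-1}\le D+1$ for $\alpha_h=h+1$.*

*(iii) If in addition $H(\boldsymbol\delta)\le H^*+\eta$ for some $\eta\ge0$, then with probability at least $1-\delta$ the output is $a^*$ and*
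$$C_\tau\le\Lambda_{\rm loc}\,p_{D-1}(H^*+\eta)\le P_D(H^*+\eta).$$

This contains [1, Theorem 3.6]. For its last assertion, suppose allocations as in (iii) exist for every $\eta>0$ with common regularity constants. Since $H^*\ge2$, we may take $0<\eta\le H^*$. For $\alpha_h=(h+1)^2$ this gives $C_\tau\le2\Lambda_{\rm loc}(D^2+1)H^*$.

*Proof sketch.* An endpoint errs by at most $\rho_{K_s(v)}$. Hence $v$ is called only at scales with $\Delta_v\le2\rho_k$, and its budgets total at most $\alpha_{h(v)}G_v$. Together with induction over the children, this bounds the spending below $v$ by $T_v$, even when a blocked child is charged its cap. The node takes a slow sample only when that charge uses up its budget, so its samples cost at most $T_v/\alpha_{h(v)}$. The two amounts add up to $W_v$, and comparing (2) with (1) gives (ii). The full proof is in Appendices B.2 and B.3.

## 4 Conclusion

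Once blocked calls are charged their caps, 2FFS behaves as a nested rent-or-buy rule. The game structure only determines the scales at which a node can be called. Regularity is used once, to compare $G_v$ with $\Gamma_v(\Delta_v)$.

**Follow-up work.** We do not know whether some algorithm achieves an overhead sublinear in $D$ relative to $H(\boldsymbol\delta)$.

## A Further Related Works and Limitations

**Relation to the original proof.** Our Lemma B.1 condenses the soundness and endpoint arguments of [1]. The gap inequality in our Lemma B.2 is [1, Proposition B.10]. We prove it with one argument for the leader and the challenger, and one for both kinds of descent. Min nodes are handled by the usual negamax symmetry [7].

The main difference is the accounting. Chen and Chen saw that the induction must control more than past spending, and strengthened it with a *minimum progress cap* [1, Lemma B.15 and Proposition B.16]. We use the charge of the call actually made. Together with the sharing of slow samples, this removes the following steps:

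- the minimum progress cap, its recursion, and the analysis of calls that are never made;
- the separate cost arguments for the two branches of the minimum in (1);
- the per-scale counters for slow samples and their summation below a threshold;
- the product estimate for the depth overhead, which contributes a factor exponential in $\Lambda_{\rm pre}$ in [1, Lemma 3.5].

**Rent-or-buy problems.** Paying for one option until the expense matches the price of the other is the classical ski-rental rule [4]. A shifted threshold gives the pair of factors $1+\alpha$ and $1+1/\alpha$, as in [5]. A loss linear in the number of nested levels appears in the parking permit problem [6]. Recursion (2) follows these patterns.

**Limitations.** The improvements to the statement are by-products. Finite stopping without Assumption 3.1 is not stated in [1], but can be extracted from its per-scale bounds. Its recursion for $P_D$ also gives linear depth dependence if all $\alpha_h$ are set to $D$. As in [1], $H^*$ is a reference cost and is not claimed to be a lower bound.

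## B Proofs and Further Technical Details

Throughout, we work on $\mathcal E_\delta$, and a *call* is an invocation of Resolve.

### B.1 Agreement with the full 2FFS pseudocode

Every run of [1, Algorithms 2–5] with $\varepsilon=0$ is a run of Algorithm 1. The presentations differ as follows.

- **Scales.** The original search for $K_s(v)$ skips the scales with $U_v-L_v\le\rho_k/2$, which are complete anyway. Its capped scale $K_s^{\le k}(v)$ equals $K_s(v)$ if this is at most $k$, and is $\infty$ otherwise.
- **Certificates.** The original also tests the width of the interval formed without the backup. That interval contains $[L_v,U_v]$, so the test is redundant. Its selector and comparison certificates both say that no child is live.
- **Child rule.** At a Max node with $s=L$, our rule is the original one. With $s=U$, all live children have the same $U_u$ and satisfy $K_U(u)\le k$. The original choice of the widest one is a way of breaking ties.
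- **Resolver.** The original has branches for complete triples, leaves and empty intervals. The first is never reached because every call has $k=K_s(v)$. The other two are excluded by Lemmas B.2 and B.1. Its test $R\le0$ at an unexpanded node is covered by line 9, and its slow-sample counters affect no decision.

Recording a certificate changes no current truth value. Also, as noted in [1], a finite scan computes $K_s(v)$. Indeed, completeness stops depending on $k$ once $k$ exceeds all recorded scales and $\rho_k/2$ is below all of the finitely many positive quantities it is compared with.

### B.2 Three lemmas for the general-depth bound

Define the endpoint errors $e_L(v)=V^*(v)-L_v$ and $e_U(v)=U_v-V^*(v)$.

**Lemma B.1** (Endpoint errors). *For every exposed $v\ne r$ and each side $s$, we have $e_s(v)\ge0$. If $(v,s,k)$ is complete, then $e_s(v)\le\rho_k/2$. Consequently,*
$$e_s(v)\le\rho_{K_s(v)}.\tag{3}$$

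*Proof.* Fast and slow intervals contain the true value and are never discarded. Maxima, minima and intersections are monotone. So, by induction on $h(v)$, the interval $[L_v,U_v]$ contains $V^*(v)$ and only shrinks with time.

We prove the second claim by induction on $h(v)$. Errors never increase, so it suffices to consider a moment when $(v,s,k)$ is certified. The case $U_v-L_v\le\rho_k/2$ is immediate. Otherwise $v$ is expanded and has no live child, and by symmetry we may take it to be a Max node.

If $s=U$, take a child $u$ with the largest $U_u$. It is not live, so $(u,U,k)$ is complete, and $e_U(v)\le U_u-V^*(u)\le\rho_k/2$.

If $s=L$, note that
$$V^*(w)\le\lambda_v+\rho_k/2\quad\text{for every child }w\text{ that is not live for }(v,L,k).\tag{4}$$
Indeed, either $U_w\le\lambda_v+\rho_k/2$, or $(w,L,k)$ is complete and $V^*(w)\le L_w+\rho_k/2$. Apply (4) to a best child and use $\lambda_v\le L_v$.

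For (3), apply the second claim at scale $K_s(v)-1$, or at all scales if $K_s(v)=\infty$. If $K_s(v)=0$, use $U_v-L_v\le\rho_0$. ∎

Let $S_v$ be the total cost so far of slow samples at $v$. The next lemma contains everything the accounting needs to know about the game.

**Lemma B.2** (Calls). *When a call $\mathrm{Resolve}(v,s,k,\kappa)$ begins, $k$ is finite, $v$ is not a leaf, and $v$ has a live child if it is expanded. Moreover,*
$$\Delta_v\le2\rho_k\qquad\text{and}\qquad S_v+c\le\Gamma_v(\rho_k).\tag{5}$$

*Proof.* We first show that $\Delta_v\le2\rho_k$ implies the other claims. Since $\Delta_v>0$, it makes $k=K_s(v)$ finite, so $(v,s,k)$ is not certified. Thus $v$ has a live child if it is expanded, and $U_v-L_v>\rho_k/2$. This width forces $B(h(v))>\rho_k/4$, so $v$ is not a leaf and $\Gamma_v(\rho_k)=c\,m_v(\rho_k)$. It also forces the number of slow samples at $v$ to be less than $m_v(\rho_k)$, which gives $S_v+c\le\Gamma_v(\rho_k)$.

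We now prove $\Delta_v\le2\rho_k$ by induction down the calls of a round.

*The call in line 5.* By (3) and line 4, the errors $e_L(a)$, $e_L(b)$ and $e_U(b)$ are at most $\rho_k$. The stopping test failed, so $L_b\le L_a<U_b$. If $a=a^*$, then
$$V^*(r)=V^*(a)\le L_a+\rho_k\le U_b+\rho_k\le V^*(b)+2\rho_k.$$
If $a\ne a^*$, then
$$V^*(r)\le U_{a^*}\le U_b\le L_b+2\rho_k\le\min\{V^*(a),V^*(b)\}+2\rho_k.$$
In both cases $V^*(a)$ and $V^*(b)$ are within $2\rho_k$ of $V^*(r)$. One of $a,b$ is not $a^*$, so $\Delta_*\le2\rho_k$ as well. Hence $\Delta_a,\Delta_b\le2\rho_k$.

*A call in line 14.* Suppose $\Delta_v\le2\rho_k$, and the call at $(v,s,k)$ calls $u$ at scale $j$. By symmetry let $v$ be a Max node. Since $u$ is live, $K_s(u)\le k$, and the child rule gives
$$j\le\min\{k,K_U(u)\}.$$
We claim that $V^*(v)\le U_u$. Let $w$ be a best child of $v$. The claim is clear if $U_w\le U_u$. Otherwise the choice of $u$ forces $s=L$ and $w$ not live, and (4) gives $V^*(w)\le\lambda_v+\rho_k/2<U_u$. Now (3) yields
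$$0\le V^*(v)-V^*(u)\le e_U(u)\le\rho_j.$$
Therefore $\Delta_u\le\max\{2\rho_k,\rho_j\}\le2\rho_j$. ∎

We record three facts that can be read off Algorithm 1. Let $E_v$ be the total cost so far of queries strictly below $v$.

**(a)** The calls of a round form a downward chain, and all begin before any query of that round. A blocked call makes no query. Any other call causes one sample or expansion and returns its cost $q$, with $1\le q\le\kappa$.

**(b)** If $v$ is unexpanded then $E_v=0$. Otherwise $E_v=|\mathrm{Ch}(v)|+\sum_{u\in\mathrm{Ch}(v)}(S_u+E_u)$.

**(c)** Every cost incurred below a node $v\ne r$ passes through line 17 of a call at $v$, where $q\le R$. So between rounds, $E_v=\sum_jM_{v,j}$ and $M_{v,j}\le\alpha_{h(v)}\Gamma_v(\rho_j)$.

Define the **charge** of a call to be its returned cost if it is not blocked, and its cap $\kappa$ if it is blocked.

**Lemma B.3** (Charging). *Every call at $v$, with charge $x$, satisfies*
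$$S_v+E_v+x\le W_v,$$
*where $S_v$ and $E_v$ are taken at the start of the round. In particular, $S_v+E_v\le W_v$ after every round.*

*Proof.* The last assertion follows from the first, since $S_v+E_v$ starts at zero and grows only by the charges of unblocked calls at $v$.

We use induction on $h(v)$. Leaves are never called. Fix a call $\mathrm{Resolve}(v,s,k,\kappa)$, write $\alpha=\alpha_{h(v)}$, and let $R$ be as in line 7. Set
$$y=\begin{cases}|\mathrm{Ch}(v)|&\text{if }v\text{ is unexpanded},\\ 0&\text{if the call exits at line 13},\\ \text{the charge of the child call}&\text{if it reaches line 14}.\end{cases}$$
By (b) and the induction hypothesis,
$$E_v+y\le|\mathrm{Ch}(v)|+\sum_{u\in\mathrm{Ch}(v)}W_u.$$
By (5), every scale at which $v$ has been called, including $k$, occurs in the sum $G_v$. So (c) gives
$$E_v+R=\alpha\Gamma_v(\rho_k)+\sum_{j\ne k}M_{v,j}\le\alpha G_v.$$
Together, these two bounds give
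$$E_v+\min\{y,R\}\le T_v.\tag{6}$$

*Exits that do not use Local.* At line 10 we have $x=\kappa<y\le R$. At line 15 we have $x=y=\kappa<R$. At line 17 we have $x=y=q\le R$. In each case (6) gives
$$E_v+x\le T_v.\tag{7}$$

*Exits through Local.* Here $x=\min\{\kappa,c\}\le c$. Also $R\le y$. This is immediate at lines 9 and 13, and at line 16 the child was blocked with cap $R$, so $y=R$. By (5), (c) and (6),
$$\alpha(S_v+x)\le\alpha\Gamma_v(\rho_k)=M_{v,k}+R\le E_v+R\le T_v.\tag{8}$$

These inequalities hold for every call at $v$. Now $E_v$ grows only by charges of the first kind, and $S_v$ only by charges of the second kind. Hence $E_v\le T_v$ and $S_v\le T_v/\alpha$ throughout the run. Combining the appropriate one of these with (7) or (8) gives $S_v+E_v+x\le(1+1/\alpha)T_v=W_v$. ∎

### B.3 Proof of Theorem 3.3

*(i)* By (b) and Lemma B.3, after any number $t$ of rounds,
$$C_t=E_r\le|\mathrm{Ch}(r)|+\sum_{a\in\mathrm{Ch}(r)}W_a<\infty.$$
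The call in line 5 is never blocked, because lines 10, 15 and 18 block only a finite cap. By (a), each round costs at least $1$, so the algorithm stops. Its output satisfies $V^*(\hat a)\ge L_{\hat a}\ge U_a\ge V^*(a)$ for every other root child $a$. Hence $\hat a=a^*$.

*(ii)* If the sum $G_v$ is nonempty, its last index $K$ satisfies $\rho_K\ge\Delta_v/2$. Assumption 3.1 then gives
$$G_v\le\Lambda_{\rm pre}\Gamma_v(\rho_K)\le\Lambda_{\rm pre}\Gamma_v(\Delta_v/2)\le\Lambda_{\rm loc}\Gamma_v(\Delta_v).$$
The resulting bound is trivial if the sum is empty.

We show by induction that $W_v\le\Lambda_{\rm loc}p_{h(v)}J_v^*$. Both sides vanish at leaves. For $h=h(v)\ge1$, using $\Lambda_{\rm loc}p_{h-1}\ge1$,
$$W_v\le\Lambda_{\rm loc}\min\Bigl\{(1+\alpha_h)\Gamma_v(\Delta_v),\ \Bigl(1+\frac1{\alpha_h}\Bigr)p_{h-1}\Bigl(|\mathrm{Ch}(v)|+\sum_{u\in\mathrm{Ch}(v)}J_u^*\Bigr)\Bigr\}\le\Lambda_{\rm loc}\,p_h\,J_v^*.$$
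Substituting in (i) gives $C_\tau\le\Lambda_{\rm loc}p_{D-1}H(\boldsymbol\delta)$. The remaining claims follow from Lemma 3.2, since both budget sequences increase by at least $1$ per level.

*(iii)* Combine (i) and (ii) with $\mathbb P(\mathcal E_\delta)\ge1-\delta$. ∎
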